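# How Much IoU Must Smoothing Lose? Optimal Exponents for Certifying 3D Bounding Boxes

Claude

*Autonomous unpublished manuscript*

## Abstract

Certified 3D object detectors aggregate the boxes predicted on noisy inputs and then bound the intersection over union (IoU) of the result with the ground truth. Existing aggregation rules give up a constant amount of IoU in their guarantees, even when every noisy prediction is accurate. We ask how much of this loss is necessary. Suppose that all but a fraction $\eta$ of the noisy boxes have IoU at least $v$ with an unknown ground truth. For 3D boxes with a yaw angle, we prove that the smallest possible worst-case loss has order $\eta^{2/3}$, up to a factor $\log^{1/3}(1/\eta)$. For axis-parallel boxes in dimension $d\ge2$, it has order exactly $\eta^{2/(d-1)}$. The results hold at every threshold $v\in(0,1)$. Thus the loss can be made arbitrarily small, but no rule is lossless at any $\eta>0$. Under Gaussian smoothing, limiting the loss for 3D boxes to $\delta$ costs $(1+o(1))\sqrt{3\log(1/\delta)}$ standard deviations of certified radius, and no smoothing procedure pays less in the worst case.

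## 1 Introduction

Randomized smoothing [2] certifies a model using only its predictions on noisy inputs. COMMIT, by Huang et al. [1], brought this approach to camera–LiDAR fusion for autonomous driving. It takes the median of each of the seven coordinates of the predicted box, certifies an interval for each median, and converts the intervals into a lower bound on IoU. The resulting certificates can be much weaker than observed performance. At IoU threshold $0.8$, every certified rate in [1] is zero, while the smoothed CLOCs model retains $67.74\%$ under their attack with rotations of up to $30^\circ$.

In classification, aggregation costs no accuracy: if most noisy predictions are correct, then so is the majority vote. The coordinate-wise median of boxes has no such property. Let $G$ be a unit cube, and shift it by $(s,s,0)$, $(s,0,s)$ and $(0,s,s)$, where $s=1-\sqrt{2/3}$. Each shifted cube has IoU $1/2$ with $G$. Their median is the shift by $(s,s,s)$, whose IoU is below $0.38$.

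This paper asks: **if almost all noisy boxes pass an IoU test against an unknown ground truth, can we output one box that passes it too, and if not, by how much must we miss?** There are three obstacles.

1. **Nonconvex tests.** An average of boxes that pass an IoU test need not pass it.
2. **Coupling of yaw and position.** Averaging boxes with nearly equal yaw but different positions can cause an error of first order in the yaw difference.
3. **Unrestricted outputs.** A lower bound must defeat every box, including boxes the detector never predicts.

We address them as follows.

1. We show that IoU tests are convex in position and scale, and that differences in aspect ratio cost only a second-order error.
2. We isolate the coupling term by optimal transport, and show by an ordering argument that it cannot be harmful at many yaw values at once.
3. We construct a family of boxes whose elevation varies with their yaw, in which every member is the strictly worst one for some ground truth.

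**Technical Contributions.**

- We prove that the optimal loss for the seven-parameter boxes of [1] lies between $c\eta^{2/3}$ and $C\eta^{2/3}\log^{1/3}(1/\eta)$.
- We prove that the optimal loss for axis-parallel boxes is $\Theta(\eta^{2/(d-1)})$. For image boxes this is $\Theta(\eta^2)$, attained by an explicit centerpoint rule.
- We obtain an IoU certificate that needs only one pass probability per input, and we determine the leading constant of its optimal cost in radius.

## 2 Related Work

**Certified object detection.** Chiang et al. [3] introduced coordinate-wise median smoothing for image boxes. COMMIT [1] extends it to 3D boxes and covers transformation parameters by a grid, as in TSS [6]. VerifIoU [5] computes exact IoU bounds from coordinate intervals for image boxes. These works fix the output rule and bound its IoU. We optimize over all rules.

**Aggregation in metric spaces.** Center smoothing [4] returns the center of a smallest ball containing half of the predictions. Related rules appear in [7, 8]. For the metric $1-\mathrm{IoU}$, the triangle-inequality argument of [4] turns a threshold $v$ into $2v-1$, however small $\eta$ is. This is vacuous at $v=1/2$. We know of no earlier bound on the optimal loss as a function of $\eta$. A direct covering argument in seven parameters would give $O(\eta^{1/7})$.

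**Convex geometry.** The passage from Helly's theorem to centerpoints is classical [9], and [10] gives a metric version. Quantitative Helly theorems also relate an error $\delta$ to a count of order $\delta^{-(d-1)/2}$ [11], and Sarkar, Xue and Soberón [12] apply Helly's theorem in parameter spaces of boxes. Those results concern the size of a common intersection of convex sets. The use of Brunn–Minkowski to control overlap under translation is standard [13]. Our transport estimate follows the method of Figalli, Maggi and Pratelli [14], which we adapt to polygons whose sides rotate.

## 3 IoU Certification by Optimal Aggregation

### 3.1 Threat Model and Certification Goal

**Notation.** We write $|B|$ for volume and $\mathrm{IoU}(B,G)=|B\cap G|/|B\cup G|$. Let $\mathcal B_d$ be the class of axis-parallel boxes in $\mathbb R^d$. Let $\mathcal B_{\rm yaw}$ be the class of boxes in $\mathbb R^3$ rotated about the vertical axis, which we take to be the third axis. All boxes have positive volume. A missed detection is the output $\varnothing$, which has IoU zero with every box.

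**Threat model.** We divide each sensor's input by its noise level and concatenate the results into a vector $\xi$. The anisotropic noise of [1] then becomes a standard Gaussian vector $Z$. For a measurable base detector $g$ of one object, let $\mu_\xi$ be the law of $g(\xi+Z)$. The adversary replaces $\xi$ by a nearby input.

**Certification goal.** Fix a class $\mathcal B$, a minimum threshold $v_0\in(0,1)$, and a distribution $\mu$ on $\mathcal B\cup\{\varnothing\}$. A *test* is a pair $(G,v)$ with $G\in\mathcal B$ and $v\in[v_0,1]$. A box $B$ *passes* it if $\mathrm{IoU}(B,G)\ge v$. The test is *$\eta$-supported* if the passing boxes have $\mu$-probability at least $1-\eta$. Define

$$
\mathrm{Loss}_\eta(B;\mu)=\sup_{(G,v)\ \eta\text{-supported}}\big(v-\mathrm{IoU}(B,G)\big)_+,
\qquad
L(\eta)=\sup_\mu\ \inf_{B\in\mathcal B}\ \mathrm{Loss}_\eta(B;\mu).
$$

The loss is zero if no test is supported. We write $L_d$ and $L_{\rm yaw}$ for the two classes. Throughout, $c$ and $C$ denote positive constants that depend only on $v_0$ and $d$ and may change from line to line.

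### 3.2 Constructing Smoothed Detectors via Aggregation

Given $\eta$ and any $\delta>L(\eta)$, let $h(\xi)$ be a box with

$$\mathrm{Loss}_\eta(h(\xi);\mu_\xi)\le\delta. \tag{1}$$

The detector $h$ does not use the ground truth. It nearly passes every test that the noisy predictions support, at all thresholds $v\ge v_0$ simultaneously. We now bound $L(\eta)$.

### 3.3 IoU Certification for Axis-Parallel Boxes

We identify a box with its center and half-sides $a_1,\dots,a_d$, which form a point of $\mathbb R^{2d}$.

**Lemma 3.1.** *Let $G$ be a convex body, and let $B_1,\dots,B_n\in\mathcal B_d$ have IoU at least $v$ with $G$. Suppose that for each $i<d$, their values of $\log(a_i/a_d)$ lie in an interval of length $\varepsilon$. Then every convex combination $\bar B$ of these boxes satisfies $\mathrm{IoU}(\bar B,G)\ge v-d\varepsilon^2/4$.*

**Theorem 3.2.** *Let $d\ge2$, let $n\ge1$ be an integer, and let $\eta<1/(1+(2d+1)n^{d-1})$. Then*

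$$L_d(\eta)\le \frac{4d\log^2(1/v_0)}{n^2}.$$

*In particular, $L_d(\eta)\le C\eta^{2/(d-1)}$.*

**Remark 3.3.** The proofs are in Appendix B.1. The rule splits the aspect ratios by a grid, selects the heaviest cell, and outputs a centerpoint of that cell. If all predictions are scaled translates of one 3D box, then Lemma 3.1 applies with $\varepsilon=0$, and a centerpoint in $\mathbb R^4$ is lossless for $\eta<1/5$. So for small $\eta$, the unavoidable loss comes entirely from uncertainty about shape and orientation.

### 3.4 IoU Certification for 3D Bounding Boxes

**Theorem 3.4.** *For $0<\eta\le1/2$,*

$$L_{\rm yaw}(\eta)\le C\,\eta^{2/3}\log^{1/3}(1/\eta).$$

*Proof Sketch.* Suppose that every box misses some supported test by $\delta$. We split the two aspect ratios into cells of width about $\sqrt\delta$ and keep a cell of mass at least $c\delta$. At each fixed yaw, Helly's theorem gives seven tests that together exclude the cell. We choose about $\delta/\eta$ yaw values, and between them we find predictions that pass all the corresponding tests. To pass, these predictions must exploit the coupling of yaw and position. This forces their positions to move almost monotonically along one of four directions, at one of logarithmically many scales. Positions are bounded, so only $O(\sqrt{\log(1/\eta)/\delta})$ such yaw values can exist. Comparing the two counts gives the theorem. The full proof is in Appendix B.2. ∎

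### 3.5 Instantiating Certification for Semantic Transformations

Let $\xi(z)$ and $G(z)$ be the input and the ground truth after a transformation with parameter $z$. Let $\Phi$ be the standard normal distribution function.

**Corollary 3.5.** *Let $h$ satisfy (1). Suppose that at a grid point $\alpha$, the noisy prediction passes the test $(G(\alpha),v)$ with probability at least $p\in(0,1)$. If $\|\xi(z)-\xi(\alpha)\|_2\le\Phi^{-1}(p)-\Phi^{-1}(1-\eta)$, then*

$$\mathrm{IoU}\big(h(\xi(z)),G(z)\big)\ge v-\delta-\big(1-\mathrm{IoU}(G(\alpha),G(z))\big).$$

*Proof.* By Gaussian comparison (Appendix A), the test $(G(\alpha),v)$ is $\eta$-supported by $\mu_{\xi(z)}$. Apply (1) and the triangle inequality for $1-\mathrm{IoU}$. ∎

**Remark 3.6.** The rule can also be applied to the empirical distribution of $n$ noisy predictions. If the true failure probability of a test is at most $\eta/2$, Chernoff's bound shows that the sample $\eta$-supports it with probability at least $1-e^{-\eta n/6}$.

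## 4 Optimality of the Certification

Let $k=d-1$ for $\mathcal B_d$ with $d\ge2$, and let $k=3$ for $\mathcal B_{\rm yaw}$. This is the number of box parameters that remain after removing position and scale.

### 4.1 Lower Bound on the Loss

**Theorem 4.1.** *For each of these classes and each $v_0\in(0,1)$, there is a distribution $\mu$ such that*

$$\mathrm{Loss}_\eta(B;\mu)\ge c\,\eta^{2/k}$$

*for every box $B$ in the class and every $\eta\in(0,1)$. This holds even if only tests $(G,v_0)$ with axis-parallel $G$ are allowed.*

**Remark 4.2.** The proof is in Appendix B.3. The bound matches Theorem 3.2, and it matches Theorem 3.4 up to the logarithm. It also shows that the sets $\{B:\mathrm{IoU}(B,G)\ge v_0\}$ have no finite Helly number, even for image boxes. Indeed, for $\eta<1/n$, any $n$ supported tests are passed by a common box, but no box passes them all.

### 4.2 The Cost in Certified Radius

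Fix $v=v_0$. We say that a detector $h$ *certifies $g$ with loss $\delta$ and offset $r$* if the following holds for all $\xi,\xi',G$ and $p\in(0,1)$. Whenever

$$\Pr[\mathrm{IoU}(g(\xi+Z),G)\ge v]\ge p\quad\text{and}\quad\|\xi'-\xi\|_2\le\Phi^{-1}(p)-r,$$

we have $\mathrm{IoU}(h(\xi'),G)\ge v-\delta$. Here $h$ may depend on $g$ in any way. Let $r^*(\delta)$ be the infimum of the offsets attainable for every $g$. The corresponding infimum for classification is zero [2].

**Theorem 4.3.** *As $\delta\to0$, $\ r^*(\delta)=(1+o(1))\sqrt{k\log(1/\delta)}$.*

*Proof.* Take $\eta=\delta^{k/2}/\log(1/\delta)$. For small $\delta$, Theorems 3.2 and 3.4 give $L(\eta)<\delta$. Corollary 3.5, with a fixed ground truth, then gives the offset $\Phi^{-1}(1-\eta)$.

Conversely, choose $g$ so that $g(Z)$ has the law $\mu$ of Theorem 4.1. If offset $r$ is attainable, take $\xi=\xi'=0$ and $p=\Phi(r)$. Applying Theorem 4.1 to the box $h(0)$ gives $\delta\ge c(1-\Phi(r))^{2/k}$.

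Both bounds now follow from $\Phi^{-1}(1-\eta)\sim\sqrt{2\log(1/\eta)}$. ∎

## 5 Conclusion

IoU has no exact analogue of the majority vote. The optimal loss has exponent $2/k$ in the failure probability, where $k$ counts the shape and orientation parameters of the box.

For 3D boxes with yaw, a factor $\log^{1/3}(1/\eta)$ separates our bounds. We have not optimized the constants or given an efficient algorithm for that case, and we report no experiments. The certificate of [1] uses coordinate quantiles rather than a pass probability, so it can be stronger on particular detectors. Our lower-bound construction uses the vertical coordinate, and it leaves the optimal exponent for bird's-eye-view rectangles open.

---

Appendix A states the known results that we use. Appendix B contains the remaining proofs.

## A Standard Results

- **Gaussian comparison [2].** If $\Pr[\xi+Z\in A]\ge p$, then $\Pr[\xi'+Z\in A]\ge\Phi(\Phi^{-1}(p)-\|\xi-\xi'\|_2)$.
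- **Brunn–Minkowski.** For nonempty compact convex sets in $\mathbb R^d$ and convex weights, $|\sum\lambda_jK_j|^{1/d}\ge\sum\lambda_j|K_j|^{1/d}$.
- **Helly.** If a family of compact convex sets in $\mathbb R^n$ has empty intersection, then so does a subfamily of at most $n+1$ sets.
- **Centerpoints [9].** A measure of mass $m$ on $\mathbb R^n$ has a point that lies in every closed convex set whose complement has mass less than $m/(n+1)$.
- **Transport [15, 16].** For convex bodies $P,P'$, there is a smooth map $T:\operatorname{int}P\to P'$ such that $DT$ is symmetric positive definite and $\det DT=|P'|/|P|$.
- **Trace inequality [14].** For a convex body $P$ and $f\in W^{1,1}(P)$, we have $\inf_u\int_{\partial P}|f-u|\le C_P\int_P|\nabla f|$. The constant is bounded in terms of the dimension and the ratio of diameter to inradius.

We also use that $1-\mathrm{IoU}$ is a metric, and that a convex body of volume at least $c$ and diameter at most $C$ has inradius bounded below.

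## B Proofs

Since $|B\cup G|=|B|+|G|-|B\cap G|$, we have

$$\frac{|B\cap G|}{|B|+|G|}=\frac{\mathrm{IoU}(B,G)}{1+\mathrm{IoU}(B,G)}. \tag{2}$$

### B.1 Proof of Lemma 3.1 and Theorem 3.2: Axis-Parallel Boxes

*Proof of Lemma 3.1.* Rescale the axes so that the given intervals are centered at zero. The logarithms of the half-sides of each $B_j$ then lie in an interval of length $\varepsilon$. By Hoeffding's lemma, the arithmetic mean of these half-sides is at most $e^{\varepsilon^2/8}$ times their geometric mean. The arithmetic mean is linear and dominates the geometric mean, so $\bar B=\sum\lambda_jB_j$ satisfies

$$|\bar B|^{1/d}\le e^{\varepsilon^2/8}\sum\lambda_j|B_j|^{1/d}.$$

Put $\gamma=(v/(1+v))^{1/d}$. The set $\bar B\cap G$ contains $\sum\lambda_j(B_j\cap G)$. By Brunn–Minkowski, (2), and the convexity of $x\mapsto(x^d+|G|)^{1/d}$,

$$|\bar B\cap G|^{1/d}\ge\gamma\sum\lambda_j(|B_j|+|G|)^{1/d}\ge\gamma e^{-\varepsilon^2/8}(|\bar B|+|G|)^{1/d}.$$

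So the ratio (2) for $\bar B$ is at least $(1-d\varepsilon^2/8)\,v/(1+v)$. The function $y/(1-y)$ has slope at most $(1+v)^2$ on $[0,v/(1+v)]$. The loss is therefore at most $v(1+v)d\varepsilon^2/8\le d\varepsilon^2/4$. ∎

*Proof of Theorem 3.2.* Fix a supported test, with box $G_0$. Each side of a passing box is within a factor $1/v_0$ of the corresponding side of $G_0$. Thus each $\log(a_i/a_d)$ ranges over an interval of length $4\log(1/v_0)$. Split each of these intervals into $n$ equal parts. Some cell has mass

$$m\ge(1-\eta)n^{1-d}>(2d+1)\eta.$$

Let $\bar B$ be a centerpoint of $\mu$ restricted to this closed cell. For any supported test, the passing boxes in the cell form a compact set that misses mass at most $\eta<m/(2d+1)$. So $\bar B$ lies in their convex hull. Apply Lemma 3.1 with $\varepsilon=4\log(1/v_0)/n$. ∎

### B.2 Proof of Theorem 3.4: 3D Bounding Boxes

Let $0<\delta<L_{\rm yaw}(\eta)$. There is then a distribution $\mu$ for which every box $B$ has a supported test with $\mathrm{IoU}(B,G)<v-\delta$. We show that $\delta^3\le C\eta^2\log(1/\eta)$.

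**Normalization.** Fix a supported test whose box $G_0$ has horizontal half-sides $\alpha\ge\beta$. Map $G_0$ to $[-1,1]^3$ by a translation, a rotation about the vertical axis, and a diagonal scaling. This preserves IoU.

For a box with yaw $\psi\in(-\pi/4,\pi/4]$ relative to $G_0$, put $\theta=(\alpha/\beta)\tan\psi$ and $\omega=\beta^2/\alpha^2$. Its horizontal side normals become

$$n_1(\theta)=(1,\omega\theta),\qquad n_2(\theta)=(-\theta,1).$$

The box becomes $B(\theta,y)=K\times[t_3-a_3,t_3+a_3]$, where

$$K=\{x\in\mathbb R^2:|\langle n_i(\theta),x\rangle-t_i|\le a_i,\ i=1,2\}.$$

Here $t=(t_1,t_2)$, $a=(a_1,a_2,a_3)$ and $y=(t,t_3,a)\in\mathbb R^6$. The volume is $8a_1a_2a_3/(1+\omega\theta^2)$. Every parameter choice with positive $a_i$ represents a box of $\mathcal B_{\rm yaw}$.

Suppose that $B$ passes the fixed test. Then $|B\cap G_0|\ge8v_0$, so $B\cap G_0$ contains a ball of radius $c$. Also $|B|\le8/v_0$, so by convexity $B$ lies within distance $C$ of the origin. The sine of the angle between $n_1$ and $n_2$ is the product of the two widths of $K$ divided by $|K|$, so it is at least $c$. Since $\omega\theta^2\le1$, this sine is at most $2/\sqrt{1+\theta^2}$. It follows that

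$$|\theta|,|t_i|\le C,\qquad c\le a_i\le C. \tag{3}$$

**Choice of a cell.** Let $\varepsilon_0\le1$ be a sufficiently small constant. Let $\varepsilon\in(0,1]$ be chosen later; no constant will depend on $\varepsilon$. Cover the region (3) by $C\varepsilon^{-2}$ cells $I\times U$ inside it. Here $I$ is an interval of length at most $\varepsilon_0$. The set $U$ is compact and convex, has diameter at most $\varepsilon_0$, and confines each of $\log(a_1/a_3)$ and $\log(a_2/a_3)$ to an interval of length $\varepsilon$. Fix a cell of mass $m\ge c\varepsilon^2$.

Consider a test $(G,v)$ passed by some box of the cell. Then $c\le|G|\le C$. Any two boxes of the cell have symmetric difference of volume at most $C\varepsilon_0$. Hence $|B\cap G|\ge c$ throughout the cell, and both the horizontal overlap area and the vertical overlap length lie in $[c,C]$.

Below, $B$ and $B'$ belong to the cell, primes refer to $B'$, and $\Delta$ denotes a primed quantity minus the unprimed one. Let $P$ and $P'$ be the horizontal projections of $B\cap G$ and $B'\cap G$, and put $\rho=(|P'|/|P|)^{1/2}$.

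**The coupling of yaw and position.**

**Lemma B.1.** *For such a test and each $B$, there are $w,e\in\mathbb R^2$, $w_a\in\mathbb R^3$ and $b\in\mathbb R$, bounded by $C$ and with $|e|\le C|w|$, such that for all $B'$,*

$$
\rho-1\le\langle w,\Delta t\rangle+\langle w_a,\Delta a\rangle+\Delta\theta\,\big(b+\langle e,\Delta t\rangle\big)+C|\Delta\theta|\big(|\Delta\theta|+|\Delta a|+|\rho-1|\big). \tag{4}
$$

*Proof.* Let $\nu$ be the outer unit normal of $P$, and let $T$ be the transport map from $P$ to $P'$. The divergence theorem on slightly shrunken copies of $P$ gives $\int_P\operatorname{tr}DT\le C$. Hence $T\in W^{1,1}(P)$, and its boundary values lie in $P'$.

The eigenvalues $\lambda_1,\lambda_2$ of $DT$ have product $\rho^2$. Put

$$D=\int_P(\operatorname{tr}DT-2\rho)=\int_P\big(\sqrt{\lambda_1}-\sqrt{\lambda_2}\big)^2.$$

Since $\|DT-\rho I\|\le|\lambda_1-\lambda_2|$, Cauchy–Schwarz gives $\int_P\|DT-\rho I\|\le C\sqrt D$. By the trace inequality, there is $u\in\mathbb R^2$ with

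$$\int_{\partial P}|T(x)-x-u|\le C\big(\sqrt D+|\rho-1|\big). \tag{5}$$

Let $M$ be the matrix with columns $n_1(\theta),n_2(\theta)$. Put $E=(dM/d\theta)M^{-1}$ and $\tilde t=M^{-\top}\Delta t$. The matrices $M$, $M^{-1}$ and $E$ are bounded, and $n_i(\theta')=(I+\Delta\theta E)n_i(\theta)$.

Let $\Gamma=\partial P\cap\partial K$. At a point of $\Gamma$ on a side with normal $\pm n_i$, define

$$\sigma(x)=\langle\nu,\tilde t\rangle+\frac{\Delta a_i}{|n_i|}-\Delta\theta\langle E\nu,T(x)\rangle-\langle\nu,T(x)-x\rangle.$$

On $\partial P\setminus\Gamma$, define $\sigma(x)=-\langle\nu,T(x)-x\rangle$. Then $\sigma\ge0$ almost everywhere. On $\Gamma$, this says that $T(x)$ satisfies the corresponding side constraint of $K'$. Off $\Gamma$, it says that $T(x)$ satisfies the side constraint of $G$ through $x$.

Put $\Sigma=\int_{\partial P}\sigma$ and $\bar\nu=\int_\Gamma\nu$. Integrating $\sigma$ and using the divergence theorem gives

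$$
2|P|(\rho-1)+D+\Sigma=\langle\bar\nu,\tilde t\rangle+\int_\Gamma\frac{\Delta a_i}{|n_i|}-\Delta\theta\int_\Gamma\langle E\nu,T\rangle. \tag{6}
$$

We next locate $u$. Let $A=\int_{\partial P}\nu\nu^\top$ and $A_\Gamma=\int_\Gamma\nu\nu^\top$. For a unit vector $z$, the integral $\int_{\partial P}|\langle\nu,z\rangle|$ is twice a width of $P$, so it is at least $c$. By Cauchy–Schwarz, $A\succeq cI$. Integrating $\sigma\nu$ and using (5) therefore gives

$$u=A^{-1}A_\Gamma\tilde t+O(\mathcal E),\qquad \mathcal E=\Sigma+\sqrt D+|\rho-1|+|\Delta a|+|\Delta\theta|.$$

By (5) again,

$$\int_\Gamma\langle E\nu,T\rangle=\int_\Gamma\langle E\nu,x\rangle+\langle E\bar\nu,A^{-1}A_\Gamma\tilde t\rangle+O(\mathcal E).$$

Insert this into (6). For small $\varepsilon_0$, we have $C|\Delta\theta|(\Sigma+\sqrt D)\le\Sigma+D+C'(\Delta\theta)^2$. Cancel $\Sigma+D$ and divide by $2|P|$. This gives (4) with

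$$w=\frac{M^{-1}\bar\nu}{2|P|},\qquad e=-\frac{M^{-1}A_\Gamma A^{-1}E\bar\nu}{2|P|}.$$

All coefficients are bounded and independent of $B'$, and $|e|\le C|\bar\nu|\le C'|w|$. ∎

**From overlap to IoU.** Put $\chi(x)=(x/(1+x))^{1/3}$. For a test $(G,v)$, define

$$\varphi(B)=F-R,\qquad F=|B\cap G|^{1/3},\qquad R=\chi(v)(|B|+|G|)^{1/3}.$$

By (2), $B$ passes exactly when $\varphi(B)\ge0$. Since $\chi'\ge1/12$ on $(0,1]$, a box of the cell that misses the test by $\delta$ has $\varphi(B)\le-\delta_1$, where $\delta_1=c\delta$.

**Lemma B.2.** *Suppose that $\varphi(B)\le-\delta_1$. There are a linear functional $\Lambda$ on $\mathbb R^6$ and affine functions $\ell,q$ on $\mathbb R^2$, with $|\nabla\ell|\le C\min(1,|\nabla q|)$, such that every passing box $B'$ of the cell satisfies*

$$\frac{\delta_1}2+q(t')^2\le\Lambda(\Delta y)+\Delta\theta\,\ell(t')+C\big((\Delta\theta)^2+\varepsilon^2\big). \tag{7}$$

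*Proof.* We may assume that a passing box exists, so that Lemma B.1 applies. Let $S\in[0,C]$ be the right side of (4) minus its left side.

Let $\zeta$ be the ratio of the vertical overlaps of $B'$ and $B$ with $G$. Vertical overlap is concave in $(t_3,a_3)$ where it is positive, so $\zeta-1$ is at most a linear function of $\Delta y$. Since $\rho,\zeta\in[c,C]$, the arithmetic–geometric mean inequality holds with a remainder:

$$F'/F=\rho^{2/3}\zeta^{1/3}\le\tfrac23\rho+\tfrac13\zeta-c(\rho-\zeta)^2. \tag{8}$$

Next consider $R$, which is a function of $(\theta,a)$ with bounded first and second derivatives. By the choice of cell, $a'=\kappa a+O(\varepsilon)$ with $\kappa=a_3'/a_3$. Moreover,

$$\frac{d^2}{d\kappa^2}\big(\kappa^3|B|+|G|\big)^{1/3}=\frac{2\kappa|B||G|}{(\kappa^3|B|+|G|)^{5/3}}\ge c.$$

Expand $R$ from $(\theta,a)$ to $(\theta,\kappa a)$, and then to $(\theta',a')$. The remainder is at least

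$$c(\kappa-1)^2-C|\kappa-1|(|\Delta\theta|+\varepsilon)-C\big((\Delta\theta)^2+\varepsilon^2\big).$$

Young's inequality and $|\Delta a|\le C(|\kappa-1|+\varepsilon)$ now give

$$R'-R\ge dR(\Delta\theta,\Delta a)+c|\Delta a|^2-C\big((\Delta\theta)^2+\varepsilon^2\big). \tag{9}$$

Let $J=\varphi(B')-\varphi(B)\in[\delta_1,C]$. Combining (4), (8) and (9), we obtain

$$
\begin{aligned}
J+c\big(S+(\rho-\zeta)^2+|\Delta a|^2\big)\le{}&\Lambda(\Delta y)+\Delta\theta\,\ell(t')\\
&+C|\Delta\theta|\big(|\Delta a|+|\rho-1|\big)+C\big((\Delta\theta)^2+\varepsilon^2\big),
\end{aligned} \tag{10}
$$

where $\Lambda$ and $\ell$ do not depend on $B'$, and $\nabla\ell=\tfrac23Fe$.

The number $F'/F$ lies between $\rho$ and $\zeta$, and $F'-F=J+R'-R$. Together with the definition of $S$, this gives

$$
|\rho-1|\le|\rho-\zeta|+C(J+|\Delta a|+|\Delta\theta|),
\qquad
|\langle w,\Delta t\rangle|\le|\rho-1|+S+C(|\Delta a|+|\Delta\theta|).
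$$

Also $J\ge\delta_1/2+cJ^2$ and $S\ge cS^2$. So the left side of (10) is at least

$$\frac{\delta_1}2+c_1\big(\langle w,\Delta t\rangle^2+(\rho-1)^2+|\Delta a|^2\big)-C(\Delta\theta)^2$$

for a constant $c_1>0$. Young's inequality absorbs the term $C|\Delta\theta|(|\Delta a|+|\rho-1|)$. This proves (7) with $q(t')=\sqrt{c_1}\langle w,t'-t\rangle$. ∎

**Seven tests for each yaw.** Choose $\varepsilon^2=c\delta_1$ so that the term $C\varepsilon^2$ in (7) is at most $\delta_1/8$. The cell then has mass $m\ge c\delta$.

Fix $\vartheta\in I$. For each $y\in U$, the box $B(\vartheta,y)$ misses a supported test by $\delta$. Lemma B.2 provides $\Lambda_y,\ell_y,q_y$ for that test. The compact convex sets

$$\{y'\in U:\Lambda_y(y'-y)\ge\delta_1/4\},\qquad y\in U,$$

have empty intersection, since each one omits its own $y$. By Helly's theorem, seven of them, indexed by $y_1,\dots,y_7$, have empty intersection. The minimax theorem gives convex weights $\lambda_j$ with $\sum_j\lambda_j\Lambda_{y_j}(y'-y_j)\le\delta_1/4$ on $U$.

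Put $\ell=\sum_j\lambda_j\ell_{y_j}$. Put $q=\sqrt{\lambda_j}\,q_{y_j}$ for an index $j$ that maximizes $\lambda_j|\nabla q_{y_j}|$. Then $|\nabla\ell|\le C\min(1,|\nabla q|)$. Averaging (7), every box of the cell that passes these seven tests satisfies

$$\frac{\delta_1}8+q(t')^2\le(\theta'-\vartheta)\,\ell(t')+C(\theta'-\vartheta)^2. \tag{11}$$

**The ordering argument.**

**Lemma B.3.** *Let $C_0\ge1$, $\delta_2>0$, and*

$$\theta_0\le\vartheta_1\le\theta_1\le\dots\le\vartheta_N\le\theta_N\le\theta_0+1.$$

*Let $z_0,\dots,z_N\in\mathbb R^2$ have norm at most $C_0$. Let $\ell_i,q_i$ be affine functions with $|\nabla\ell_i|\le C_0\min(1,|\nabla q_i|)$. Suppose that for all $i$ and $j$,*

$$\delta_2+q_i(z_j)^2\le(\theta_j-\vartheta_i)\,\ell_i(z_j)+C_0(\theta_j-\vartheta_i)^2.$$

*Then $\delta_2N^2\le C'\log(2N)$, where $C'$ depends only on $C_0$.*

*Proof.* The hypothesis forces $\theta_j\ne\vartheta_i$. For each $i$, take a coordinate in which $\nabla q_i$ is largest in absolute value. Choose $\beta_i$ with $|\beta_i|\le\sqrt2C_0$ so that $\tilde\ell_i=\ell_i+\beta_iq_i$ does not depend on that coordinate. If $\nabla q_i=0$, take $\beta_i=0$. Then $\nabla\tilde\ell_i=\gamma_iu_i$, where $0\le\gamma_i\le2C_0$ and $u_i$ is one of the four signed coordinate vectors.

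Completing the square in $q_i$ gives, with $C_1=C_0+C_0^2/2$,

$$\delta_2\le(\theta_j-\vartheta_i)\,\tilde\ell_i(z_j)+C_1(\theta_j-\vartheta_i)^2.$$

Hence $\tilde\ell_i(z_i)\ge\delta_2/(\theta_i-\vartheta_i)-C_1(\theta_i-\vartheta_i)$, while $\tilde\ell_i(z_j)\le C_1(\vartheta_i-\theta_j)$ for $j<i$. Subtracting,

$$\frac{\delta_2}{\theta_i-\theta_{i-1}}\le\gamma_i\langle u_i,z_i-z_j\rangle+C_1(\theta_i-\theta_j)\qquad(j<i). \tag{12}$$

For the indices with $\gamma_i\le1/N$, take $j=i-1$. Their left sides sum to at most $2C_0+C_1$.

Divide the other indices into $O(\log 2N)$ classes, such that within a class $u_i$ is constant and $\gamma_i\in(\gamma/2,\gamma]$ for some $\gamma\le2C_0$. Within a class, multiply (12) by $\gamma/\gamma_i\in[1,2)$. Take $j$ to be the preceding index of the class, or $0$ for its first index. The terms $\gamma\langle u_i,z_i-z_j\rangle$ telescope, and the differences $\theta_i-\theta_j$ sum to at most $1$. So the left sides of (12) sum to at most $4C_0^2+2C_1$ in each class.

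Finally, $\sum_i1/(\theta_i-\theta_{i-1})\ge N^2$ by Cauchy–Schwarz. ∎

**Completion of the proof.** Let $n=\lfloor m/(14\eta)\rfloor$. If $n<4$, then $\delta\le C\eta$ and we are done.

Otherwise, split the restriction of $\mu$ to the cell into $n$ pieces of equal mass, in increasing order of $\theta$, dividing atoms if necessary. Take the seven tests at each of the $n-1$ dividing values. The boxes that fail at least one of these tests have mass at most $7(n-1)\eta<m/2$. So more than half of the pieces contain a box that passes them all.

Choose one such box from each of these pieces. This gives $N+1$ boxes, where $c\delta/\eta\le N\le1/\eta$. Between each consecutive pair there is a dividing value, and (11) holds for every chosen box at every dividing value. Lemma B.3, applied to the offsets $t$ of the chosen boxes, gives

$$c\,\delta\,(\delta/\eta)^2\le C\log(1/\eta).\qquad∎$$

### B.3 Proof of Theorem 4.1: Lower Bound on the Loss

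Write $v=v_0$. An *orthant* is a product of closed half-lines. We first reduce the theorem to the construction of a suitable family of boxes.

**Lemma B.4.** *Let $B_s$, for $s$ near $0\in\mathbb R^k$, be a continuous family of boxes of volume $V$, with $B_0$ axis-parallel and centered at the origin. Assume that for every $r>0$, each box of the class that has volume $V$ and is sufficiently Hausdorff-close to $B_0$ is a translate of some $B_s$ with $|s|\le r$.*

*Assume also that there are $r_0,c_0>0$ and $v_1>v$ such that, for every $|s|\le r_0$ and every vector $u$, some orthant $O$ satisfies*

- *(a) $|B_0\cap O|\ge v_1V$;*
- *(b) $|B_{s'}\cap O|\ge|B_s\cap O|+c_0|s'-s|^2$ for all $|s'|\le r_0$;*
- *(c) $|(B_s+u)\cap O|\le|B_s\cap O|$.*

*Then the conclusion of Theorem 4.1 holds.*

*Proof.* We may decrease $r_0$. We choose, in this order, a small $r_0$, a small $\varepsilon\in(0,1-v)$, and a small $r_1\le r_0$. Let $\mu$ be the law of $B_s$ for $s$ uniform in the ball $|s|\le r_1$.

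Fix a box $B$. Let $\delta$ be its loss over the supported tests $(G,v)$ with axis-parallel $G$, and put $\delta'=(1+1/v)\delta$. If $\delta'>\varepsilon$, we are done, so assume $\delta'\le\varepsilon$.

*Fixing the volume.* For small $r_1$, every box in the support of $\mu$ contains $v^{1/d}B_0$ and lies in $v^{-1/d}B_0$. It thus has IoU exactly $v$ with each of them. These two tests force $\min(|B|/V,V/|B|)\ge1-\delta/v$. Rescale $B$ about its center to a box $\tilde B$ of volume $V$. By the triangle inequality, $\tilde B$ loses at most $\delta'$ on the tests under consideration.

*Localizing the box.* For each vertex $p$ of $B_0$, shrink $B_0$ toward $p$ to a box $G_p$ of volume $(v+\varepsilon)V$. For small $r_1$, the whole support passes $(G_p,v)$. Hence $|\tilde B\cap G_p|\ge(v-\varepsilon)V$, and so $|G_p\setminus\tilde B|\le2\varepsilon V$.

Thus $\tilde B$ contains a point within $C\varepsilon^{1/d}$ of each vertex of $B_0$. By convexity it contains $(1-C\varepsilon^{1/d})B_0$. Since it is convex and has volume $V$, its Hausdorff distance to $B_0$ tends to zero with $\varepsilon$. For small $\varepsilon$, we conclude that $\tilde B=B_s+u$ with $|s|\le r_0$.

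*Choosing the ground truth.* Take the orthant $O$ for $(s,u)$, and set

$$r=r_1\eta^{1/k},\qquad Y=|B_s\cap O|+c_0r^2,\qquad W=\frac{1+v}{v}\,Y-V.$$

Let $\lambda\ge1$ be minimal such that $B_{s'}\subset\lambda B_0$ for all $|s'|\le r_0$. As $r_0\to0$, both $Y$ and $|O\cap\lambda B_0|$ equal $|B_0\cap O|+o(1)$, uniformly. By (a),

$$W-|O\cap\lambda B_0|\ge(v_1/v-1)V-o(1)>0.$$

So there is $\lambda'\ge\lambda$ for which the axis-parallel box $G=O\cap\lambda'B_0$ has volume $W$.

A box of volume $V$ passes $(G,v)$ exactly when its overlap with $G$ is at least $Y$. Since $B_{s'}\cap G=B_{s'}\cap O$, property (b) shows that $B_{s'}$ passes whenever $|s'-s|\ge r$. The remaining parameters have probability at most $(r/r_1)^k=\eta$, so the test is supported.

By (c), $|\tilde B\cap G|\le Y-c_0r^2$. Hence $\mathrm{IoU}(\tilde B,G)\le v(1-c_0r^2/Y)$, and $\delta'\ge c\eta^{2/k}$. ∎

To verify (c), we use the following fact. If $K=-K$ is a convex body and $Q$ is closed and convex, then

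$$\min\big\{|(K+u)\cap Q|,\ |(K+u)\cap(-Q)|\big\}\le|K\cap Q|. \tag{13}$$

Indeed, the second volume equals $|(K-u)\cap Q|$. If both sets $(K\pm u)\cap Q$ are nonempty, their Minkowski average lies in $K\cap Q$, and Brunn–Minkowski applies.

Fix $\tau_*\in[1/2,1)$ with $((1+\tau_*)/2)^d>v$, where $d=3$ for boxes with yaw. In both constructions below, $|B_0\cap O|/V$ tends to $((1+\tau_*)/2)^d$ as $s\to0$. This gives (a).

**Axis-parallel boxes.** For $s\in\mathbb R^d$ with $\sum_is_i=0$, let

$$B_s=\prod_i[-e^{s_i},e^{s_i}],\qquad O=\pm\prod_i[-\tau_*e^{s_i},\infty).$$

These boxes represent all shapes of volume $2^d$. For small $s$ and $s'$,

$$|B_{s'}\cap O|=\prod_i\big(e^{s_i'-s_i}+\tau_*\big).$$

The function $\log(e^x+\tau_*)$ has positive second derivative, and $\sum_i(s_i'-s_i)=0$. This proves (b). By (13), one choice of sign satisfies (c).

**Boxes with yaw.** Let $s=(x,y,\theta)$. Let $K_s$ be the centered rectangle with half-sides $2e^x$ and $e^y$, rotated counterclockwise by the angle $\theta$. Define

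$$B_s=K_s\times\big[\theta\,m(x,y)-e^{-x-y},\ \theta\,m(x,y)+e^{-x-y}\big],$$

where the smooth function $m$ is chosen below. Up to translation, these are all the boxes of volume $16$ near $B_0$.

For $\tau\in\mathbb R^3$ near $\bar\tau=(\tau_*,\tau_*,\tau_*)$, let

$$Q_\tau=[-2\tau_1,\infty)\times[-\tau_2,\infty),\qquad O=(\pm Q_\tau)\times[-\tau_3,\infty).$$

Cut $K_s\cap Q_\tau$ along the coordinate axes. For small $s$, the four pieces have areas

$$
2\tau_1\tau_2,\qquad
2e^x\tau_2\sec\theta+\tfrac12\tau_2^2\tan\theta,\qquad
2e^y\tau_1\sec\theta-2\tau_1^2\tan\theta,
$$

$$
2e^{x+y}+\tfrac12(4e^{2x}-e^{2y})\tan\theta.
$$

So for either sign, $|B_s\cap O|=2AH$, where

$$
\begin{aligned}
A&=e^{x+y}+\tau_1\tau_2+(e^x\tau_2+e^y\tau_1)\sec\theta+\big[(e^{2x}-\tau_1^2)-\tfrac14(e^{2y}-\tau_2^2)\big]\tan\theta,\\
H&=e^{-x-y}+\tau_3+\theta\,m(x,y).
\end{aligned}
$$

Put $\Psi(s;\tau)=\log(AH)$, and choose

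$$m(x,y)=-(e^{-x-y}+\tau_*)\,\partial_\theta\log A\big|_{\theta=0,\ \tau=\bar\tau}.$$

This choice makes $\partial_\theta\Psi(x,y,0;\bar\tau)=0$ for all small $x,y$.

*The point $s=0$ is a nondegenerate minimum of $\Psi(\cdot\,;\bar\tau)$.* On the plane $\theta=0$,

$$\Psi=\log(e^x+\tau_*)+\log(e^y+\tau_*)+\log(e^{-x-y}+\tau_*),$$

which has zero gradient and positive definite Hessian at the origin. The first derivative in $\theta$ and the mixed second derivatives vanish by the choice of $m$. At $(0;\bar\tau)$, we have $\partial_\theta\log A=-\partial_\theta\log H=\frac{3(1-\tau_*)}{4(1+\tau_*)}$. Therefore

$$\partial_\theta^2\Psi(0;\bar\tau)=\frac{2\tau_*-\frac98(1-\tau_*)^2}{(1+\tau_*)^2}>0,$$

since $\tau_*\ge1/2$.

*The minimum can be moved to any nearby $s$.* At $s=0$,

$$\partial_x\Psi=\frac1{1+\tau_1}-\frac1{1+\tau_3},\qquad \partial_y\Psi=\frac1{1+\tau_2}-\frac1{1+\tau_3}.$$

At $\bar\tau$, the common kernel of their differentials in $\tau$ is the line spanned by $(1,1,1)$. Along that line,

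$$\partial_\theta\Psi\big(0;(b,b,b)\big)=\frac{3(\tau_*-b)}{4(1+b)},$$

whose derivative at $b=\tau_*$ is nonzero. Thus $D_\tau\nabla_s\Psi(0;\bar\tau)$ is invertible.

The implicit function theorem gives a smooth map $\tau(s)$ with $\tau(0)=\bar\tau$ and $\nabla_s\Psi(s;\tau(s))=0$. For small $r_0$, the Hessian of $\Psi(\cdot\,;\tau(s))$ is uniformly positive definite on the ball of radius $r_0$, for all $|s|\le r_0$. This proves (b), for either sign in $O$.

*Translations.* Suppose first that $u_3\le0$. Translation by $u$ does not increase the vertical overlap with $O$. By (13), it does not increase the horizontal overlap for one choice of sign. This proves (c).

If $u_3>0$, use the isometry $(x_1,x_2,x_3)\mapsto(x_1,-x_2,-x_3)$, which maps $B_{(x,y,\theta)}$ to $B_{(x,y,-\theta)}$. Apply the previous case to the images of $B_s$ and $u$, and map the resulting orthant back. Properties (a), (b) and (c) are preserved.

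Lemma B.4 now applies with $k=d-1$ and with $k=3$, which proves Theorem 4.1. ∎
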